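\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{prb}{Problem}
\newcommand{\T}{^{\intercal}}

\title{Shared Linear Quadratic Regulation:\\
The Hardness of Improving on Takeover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We ask how much a human operator can contribute to the shared linear quadratic regulator (sLQR), in which an autonomy system with full state access adds an optimal correction to the operator's output feedback. If $M$ and $R$ weight the efforts of the operator and of the autonomy, then handing over control entirely costs at most $\kappa=1+\lambda_{\max}(M^{-1}R)$ times as much as the best team. We prove that this elementary guarantee is the exact threshold of efficient approximation. For every number of inputs and every fixed pair of rational positive definite weights, approximating the best team cost within a constant factor below $\kappa$ is NP-hard, even for stable plants. This holds for stabilizing static gains, and also for stabilizing linear time-invariant operators of unrestricted order, whose design is convex when the autonomy is absent. With two or more inputs, it is NP-hard to tell a plant on which no linear time-invariant operator helps at all from one on which a stabilizing static gain attains almost the whole factor $\kappa$. The obstruction for operators with memory is that the autonomy can alter their display through the plant. Our instances have displays of growing dimension and coefficients of exponential magnitude.
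\end{abstract}

\section{Introduction}

We study the value of keeping a human in a regulation loop when an automatic controller could do the job alone. In \cite{sLQR}, Abu-Khalaf, Karaman and Rus show how an autonomy system can learn two policies from closed-loop data: a minimum intervention policy that assists a given operator, and a takeover policy that replaces the operator. The operator's gain is part of the environment there. But operators can be trained, and the choice between assistance and takeover depends on what a well-trained operator would achieve with the available display.

For an unassisted operator, this is an output feedback problem. In \cite{KBL}, the trained operator is modeled as an optimal estimator followed by an optimal gain. Without memory the problem is much harder. In \cite{BT}, static output feedback stabilization with bounded gains is shown to be NP-hard, and the bounds have recently been removed \cite{Lofberg,Ahmadi,Barkai,Liu}.

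For two agents, one can signal to the other through the plant \cite{Wits,Chen}. In \cite{PT}, a discrete version of Witsenhausen's problem is proved NP-complete, and in \cite{Olsh} it is shown to be hard to approximate. In \cite{Assist}, approximating the value of a finite assistance game within a factor better than $1-1/e$ is shown to be NP-hard. These hardness results concern maps between finite sets.

In this paper, we determine the approximation threshold for the best linear time-invariant (LTI) operator in the sLQR. It equals $1+\lambda_{\max}(M^{-1}R)$, and takeover attains it. To our knowledge, neither this threshold nor hardness for operators of unrestricted order was known. Our main tool is a rigidity argument. The Laplace transform of an input of bounded energy is almost constant near a point of the open right half-plane. We build plants whose transfer functions vary rapidly there, so that any useful operator, whatever its order, yields a factorization of a prescribed polynomial.

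Section~\ref{S:Form} formulates the problem, and Section~\ref{S:Gaps} explains what earlier results leave open. Section~\ref{S:Main} states our results, and Section~\ref{S:Proof} constructs the hard instances. Section~\ref{S:Ex} revisits the car-following example of \cite{sLQR}, and Section~\ref{S:Con} concludes.

\subsection{Notation}

The first unit vector is $\mathbf e_1$. On $L^2[0,\infty)$ we use $\langle y,y'\rangle=2\int_0^\infty y\T y'\,dt$, so that $\|e^{-t}\|=1$, and we write $\|y\|_R^2=\langle y,Ry\rangle$. Let $\zeta=(s-1)/(s+1)$. The \emph{transform} $\tilde y$ of $y$ is $s+1$ times its Laplace transform, viewed as a function of $\zeta$ in the unit disc. The Laguerre functions $\zeta^j/(s+1)$ form an orthonormal basis, so the Taylor coefficients of $\tilde y$ have $\ell^2$ norm $\|y\|$. Hence, for $|\zeta|\le1/2$,
\begin{equation}\label{E:H2}
|\tilde y(\zeta)|\le2\|y\|,\qquad
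|\tilde y(\zeta)-\tilde y(0)|\le2|\zeta|\,\|y\|.
\end{equation}
The transform of $e^{-t}$ is $1$, and $\tilde y(0)=\langle y,e^{-t}\rangle$. A transfer function applied to a signal denotes a filter started at rest. It acts on transforms by multiplication.

\section{Problem Formulation}\label{S:Form}

Following \cite{sLQR}, consider
\begin{equation}
\dot x=Ax+Bu,\qquad u=u_h+u_a,\qquad y_h=C_hx,
\end{equation}
with $u\in\mathbb R^m$. We call $y_h$ the \emph{display}. An operator \emph{policy} $K$ is a finite-dimensional LTI system from $y_h$ to $u_h$, started at rest. It is \emph{stabilizing} if its loop with the plant is internally stable when $u_a=0$. Let $\mathcal D$ be the set of stabilizing policies of all orders. Let $\mathcal S\subset\mathcal D$ be the set of stabilizing static gains, which is the operator model of \cite{sLQR}.

Given $Q\succeq0$, $M\succ0$, $R\succ0$ and a matrix $X$, put
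\begin{equation}\label{E:J}
J(K)=\sum_{x_0}\inf_{u_a\in L^2}\int_0^\infty\!\big(x\T Qx+u_h\T Mu_h+u_a\T Ru_a\big)dt,
\end{equation}
where the initial state $x_0$ runs over the columns of $X$. Each term is the minimum intervention cost of \cite{sLQR}. The sum is the usual average over an initial state with covariance $XX\T$ \cite{LA}. For $K\in\mathcal S$ we have $J(K)=\operatorname{tr}(X\T PX)$, where $P$ is the stabilizing solution of
\[
PA_h+A_h\T P-PBR^{-1}B\T P+Q+C_h\T K\T MKC_h=0
\]
and $A_h=A+BKC_h$. The takeover cost is $J(0)$.

The weights $M$ and $R$ are fixed rational matrices. An \emph{instance} consists of rational matrices $(A,B,C_h,Q,X)$, written in binary, with $A$ Hurwitz. In particular $0\in\mathcal S$. Let $\mathcal K$ stand for either $\mathcal S$ or $\mathcal D$.

\begin{prb}\label{P:Best}
\emph{Best Operator}: Given an instance, compute a number between $J^*=\inf_{K\in\mathcal K}J(K)$ and $\alpha J^*$, where $\alpha\ge1$ is a fixed factor.
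\end{prb}

\begin{prb}\label{P:Take}
\emph{Optimality of Takeover}: Given an instance, decide whether $J^*=J(0)$.
\end{prb}

\section{Operator Synthesis: Gaps in Previous Results}\label{S:Gaps}

\subsection{Static Operators}

By \cite{Lofberg,Ahmadi,Barkai,Liu}, it is NP-hard to decide whether $\mathcal S$ is nonempty for a general plant. This holds even with one input \cite{Lofberg,Barkai,Liu}.

\begin{rem}
Those theorems concern feasibility. Every instance of Problem~\ref{P:Best} is feasible, and the autonomy can correct the operator's mistakes. As we shall see, a constant factor is always achievable. What remains is to find the best constant.
\end{rem}

\subsection{Operators with Memory}

Let $G=C_h(sI-A)^{-1}B$. Since $G$ is stable, the transfer functions of stabilizing policies correspond to the stable proper rational matrices $H=(I-KG)^{-1}K$ \cite{Youla,Zames}. In these terms,
\begin{equation}\label{E:Youla}
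u_h=Hy^\circ,
\end{equation}
where $y^\circ$ is the display that $x_0$ and $u_a$ would produce with $u_h=0$. If $u_a=0$, the cost is a convex quadratic function of $H$. If $G=0$, it is jointly convex in $(H,u_a)$. Convex formulations also exist for partially nested \cite{HoChu} and quadratically invariant \cite{RL} teams.

\begin{rem}
In the sLQR, $y^\circ$ depends on $u_a$, so \eqref{E:Youla} is bilinear. This does not by itself imply hardness, since another parameterization might be convex. Nor do the reductions for static feedback apply, because memory is exactly what makes the unassisted problem tractable.
\end{rem}

\section{Operator Synthesis: New Complexity Analysis}\label{S:Main}

Put $\kappa=1+\lambda_{\max}(M^{-1}R)$. Let $J_f$ be the optimal full-state LQR cost with input weight $R_f=(M^{-1}+R^{-1})^{-1}$, summed over the columns of $X$. We begin with the elementary bound.

\begin{thm}\label{T:Bound}
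For every plant, stable or not, and every policy, $J(K)\ge J_f\ge J(0)/\kappa$.
\end{thm}

\begin{proof}
The minimum of $u_h\T Mu_h+u_a\T Ru_a$ subject to $u_h+u_a=u$ is $u\T R_fu$, which gives the first inequality. The second follows from $Q\succeq Q/\kappa$ and $R_f^{-1}\preceq\kappa R^{-1}$.
\end{proof}

Thus $J^*$ lies between $J(0)/\kappa$ and $J(0)$. The next two theorems say that the ends of this interval are hard to tell apart. They are proved in Section~\ref{S:Proof}.

\begin{thm}\label{T:Two}
Fix $m\ge2$, the weights $M,R$, and $1<\alpha<\kappa$. It is NP-hard to distinguish between the following two kinds of instances:
\begin{enumerate}
\item[A.] Some stabilizing static gain has $J(K)<J(0)/\alpha$.
\item[B.] Every LTI policy, of any order and whether stabilizing or not, has $J(K)\ge J(0)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{T:One}
Fix $m=1$, the weights $M,R$, $1<\alpha<\kappa$ and $0<\epsilon<1$. For each of $\mathcal K=\mathcal D$ and $\mathcal K=\mathcal S$, it is NP-hard to distinguish between the following two kinds of instances:
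\begin{enumerate}
\item[A.] Some $K\in\mathcal K$ has $J(K)<J(0)/\alpha$.
\item[B.] Every $K\in\mathcal K$ has $J(K)\ge(1-\epsilon)J(0)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{C:Main}
Fix $m\ge1$, the weights $M,R$, and $\mathcal K\in\{\mathcal S,\mathcal D\}$. Takeover is within the factor $\kappa$ of $J^*$, while Problem~\ref{P:Best} is NP-hard for every $\alpha<\kappa$, even when restricted to $Q\succ0$ and $XX\T\succ0$. For $m\ge2$, Problem~\ref{P:Take} (without this restriction) is NP-hard.
\end{cor}

\begin{proof}
Apply Theorem~\ref{T:Two} or~\ref{T:One} with a factor $\alpha'\in(\alpha,\kappa)$, and take $\epsilon<1-\alpha/\alpha'$. An $\alpha$-approximation of $J^*$ is below $(1-\epsilon)J(0)$ in case A and not in case B. In our instances $J(0)$ is a known rational number in $[1/2,1]$, so this separates the cases.

Now replace $Q$ by $Q+\nu I$ and append the columns of $\nu I$ to $X$, where $0<\nu\le1$. No cost decreases. In case A, keep the policy and the inputs $u_a$ constructed below, and use $u_a=0$ for the new columns. The added cost is at most $\nu$ times a sum of output energies of stable systems with rational data of polynomial length. By Cramer's rule for the Lyapunov equation, this sum is at most exponential in a polynomial of the instance length. Hence some $\nu$ of polynomial length preserves the gap.

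The claim on Problem~\ref{P:Take} is immediate from Theorem~\ref{T:Two}.
\end{proof}

\section{Construction of the Hard Instances}\label{S:Proof}

\subsection{A Common Task}

Choose a rational vector $v$ with $1+v\T Rv/v\T Mv>\alpha$, and complete it to an $R$-orthogonal rational basis of the input space. After changing to this basis and scaling the cost, we have $R_{11}=1$ and $R_{1j}=0$ for $j>1$. Moreover, $\rho=1/(1+M_{11})$ satisfies $1-\rho<1/\alpha$. Fix rational constants $c_0,\lambda\in(0,1]$ such that
\begin{gather}
1-\rho+10\|R\|c_0^2<1/\alpha,\label{E:c0}\\
p\T Mp+(q-p)\T R(q-p)\ge2\lambda(|p|^2+|q|^2)\label{E:lam}
\end{gather}
for all $p,q\in\mathbb R^m$. We may also assume that $\epsilon$ is rational.

All our plants contain two states $w,z$, with
\begin{equation}
\dot w=-w,\quad \dot z=-z+u_1-w,\quad x\T Qx=(2z/c-cw)^2,
\end{equation}
where $0<c\le c_0$. They also contain \emph{noise states}, each obeying $\dot v=-v$, and stable filters that produce the display. The columns of $X$ are the unit vectors belonging to $w$ and to the noise states. We call each column an \emph{experiment}.

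From now on a signal is a family indexed by the experiments, and inner products and costs are summed over them. Thus $w$ and the noise states are orthonormal. We write $y^v$ for the transform of $y$ in the experiment that excites $v$. For trajectories of finite cost, let $h$ be the first component of $u_h$, and put
\begin{gather*}
\delta=u-w\mathbf e_1,\qquad E^2=\|u_h\|^2+\|\delta\|^2,\\
\eta=\langle h,w\rangle=h^w(0).
\end{gather*}

\begin{lem}\label{L:Task}
We have $2J(0)=1+c^2$, and:
\begin{enumerate}
\item[A.] Trajectories of cost below $J(0)$ satisfy $\lambda E^2<\eta\le E<1/\lambda$ and $\|z\|\le c/\lambda$. If the cost is below $(1-\epsilon)J(0)$, then also $\eta>\epsilon/2$.
\item[B.] Let $L=1/(1+c^2s)$. Trajectories with $\|\delta\|\le c^2$, and with $u_h=\rho w\mathbf e_1$ or $u_h=\rho Lw\mathbf e_1$, have cost below $J(0)/\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
Integrating $\frac d{dt}(zw)=-2zw+\delta_1w$ gives $2\langle z,w\rangle=\langle\delta_1,w\rangle$. Substituting $u_a=w\mathbf e_1+\delta-u_h$, we find that twice the cost equals
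\begin{equation}\label{E:Cost}
1+c^2-2\eta+\frac4{c^2}\|z\|^2+\|u_h\|_M^2+\|\delta-u_h\|_R^2 .
\end{equation}
For $u_h=0$ the minimum is $1+c^2$, attained at $\delta=0$. If \eqref{E:Cost} is smaller than this, then \eqref{E:lam} gives $\eta>\lambda E^2+2\|z\|^2/c^2$. Together with $\eta\le\|h\|\le E$, this proves the first claim of A. The second holds because \eqref{E:Cost} is at least $1+c^2-2\eta$.

In B, we have $\eta\ge\rho/(1+c^2)\ge\rho-c^2$, $\|h\|\le\rho$ and $\|z\|\le\|\delta\|\le c^2$. So \eqref{E:Cost} is at most
\[
1-2\rho+7c^2+M_{11}\rho^2+(\rho+\|R\|^{1/2}c^2)^2,
\]
which is at most $1-\rho+10\|R\|c^2$. Now use \eqref{E:c0}.
\end{proof}

The operator therefore helps only by reproducing part of $w$. We next make that difficult.

\subsection{Encoding a Partition}

Let $a_1,\dots,a_{2k}$, with $k\ge3$, be distinct positive integers with even sum $2S$. Call them \emph{balanced} if some $k$ of them sum to $S$. Deciding this is NP-hard. Indeed, take an instance $b_1,\dots,b_k$ of \textsc{Partition} \cite{GJ} with even sum, let $W=1+\sum b_i$, and form the pairs $3^iW$, $3^iW+b_i$. By uniqueness of ternary expansions, a subset with half the total sum contains exactly one number from each pair. Such subsets correspond to the solutions of \textsc{Partition}.

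Put
\[
\pi(\theta)=\prod_{i=1}^{2k}(\theta-a_i),\quad F(\theta)=\theta^k-S\theta^{k-1},\quad \Gamma=(2S)^k .
\]
In this and the next two subsections, $c=c_0$ and sums over $j$ run from $0$ to $k-2$. If the integers are balanced, then
\begin{equation}\label{E:fg}
\pi=fg,\quad f=F+\sum_j f_j\theta^j,\quad g=F+\sum_j g_j\theta^j,
\end{equation}
with $\sum|f_j|\le\Gamma$ and $\sum|g_j|\le\Gamma$. Encoding NP-hard problems by exact conditions on polynomials is an old idea; see \cite{Plaisted}, and \cite{Fu} for pole placement. We need a version in which the coefficients may depend on $\zeta$. Set
\[
\sigma=\frac{c^2}{3\Gamma},\quad
\beta=\Big\lceil\frac{512}{\lambda^2\epsilon\sigma}\Big\rceil,\quad
\gamma=\beta^6,\quad N=\beta^{k+13},
\]
taking $\epsilon=1$ for Theorem~\ref{T:Two}. These numbers have polynomial length, and $k^2\le2S\le\Gamma\le\beta/512$. We identify $\theta$ with the stable filter
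\[
\theta=N\zeta=N\,\frac{s-1}{s+1}.
\]

\begin{defn}
A function is \emph{tame} if it has the form $p=\sum_jp_j(\zeta)\theta^j$, where each $p_j$ is analytic and bounded by $\beta$ on $|\zeta|\le1/\beta$.
\end{defn}

\begin{lem}\label{L:Tame}
Let $p$ be tame.
\begin{enumerate}
\item[A.] For $\beta\le|\theta|\le\beta^2$, both $(F+p)/\theta^k$ and $(\gamma\pi+p)/(\gamma\theta^{2k})$ are within $1/2$ of $1$.
\item[B.] In $|\theta|\le\beta^2$, the function $\gamma\pi+p$ has one simple zero within $\beta^{-3}$ of each $a_i$, and no other zeros.
\item[C.] If $F+p$ has a zero within $\beta^{-3}$ of $a_i$ for $k$ different indices $i$, then the integers are balanced.
\end{enumerate}
\end{lem}

\begin{proof}
For $|\theta|\ge\beta$,
\begin{equation}\label{E:Lead}
\Big|\frac F{\theta^k}-1\Big|\le\frac14,\qquad
\Big|\frac\pi{\theta^{2k}}-1\Big|\le e^{2S/\beta}-1\le\frac14 .
\end{equation}
In the annulus of A we also have $|p|\le2\beta|\theta|^{k-2}$, and A follows.

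On the circle $|\theta-a_i|=\beta^{-3}$ we have $|\pi|\ge\beta^{-3}/4$, because the roots of $\pi$ are distinct integers. Hence $\gamma|\pi|>\beta^2\ge\beta\Gamma\ge|p|$. By Rouch\'e's theorem there is exactly one zero inside each circle. By A there are $2k$ zeros in all, which proves B.

For C, let $I$ be the set of the $k$ indices, and let $\bar f=F+\sum_jp_j(0)\theta^j$. Schwarz's lemma gives $|p_j(\zeta)-p_j(0)|\le2\beta^2|\zeta|$. On $|\theta|\le2S$ we therefore have
\[
|F+p-\bar f|\le2\beta^4/N,\qquad
|\bar f'|\le\beta k^2(2S)^{k-1}\le\beta^2 .
\]
It follows that $|\bar f(a_i)|\le2/\beta<1/k$ for $i\in I$. The polynomial $\bar f-\prod_{i\in I}(\theta-a_i)$ has degree at most $k-1$. By Lagrange interpolation, its coefficient of $\theta^{k-1}$ is
\[
\sum_{i\in I}a_i-S=\sum_{i\in I}\frac{\bar f(a_i)}{\prod_{l\in I\setminus\{i\}}(a_i-a_l)} .
\]
This is an integer of modulus less than one, so it is zero.
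\end{proof}

\subsection{Two or More Inputs}

\begin{proof}[Proof of Theorem~\ref{T:Two}]
Take noise states $v_j,v_j'$ for $0\le j\le k-2$, and form
\begin{equation}\label{E:Disp}
\begin{aligned}
y_1&=L\big(\delta_1+\sigma\gamma\pi(\theta)v_0+\sigma F(\theta)v_0'\big),\\
y_2&=L\big(\delta_2+\sigma F(\theta)v_0+\sigma\theta^{k-2}v_0'\big),\\
r_j&=L(v_j-\theta^jv_0),\qquad r_j'=L(v_j'-\theta^jv_0').
\end{aligned}
\end{equation}
The display consists of these signals filtered by $1,\theta,\dots,\theta^k$. All the filters are stable, and strictly proper because of $L$. Cascades of first-order sections realize them in polynomial time with $A$ Hurwitz.

\emph{Balanced integers give case A.} With $f,g$ as in \eqref{E:fg}, put
\[
\bar y_1=y_1-\sigma\sum_jf_jr_j',\quad
\bar y_2=y_2-\sigma\sum_jg_jr_j+\sigma r_{k-2}',
\]
and let the operator apply
\[
u_h=(\rho/\sigma)\big(\gamma f(\theta)\bar y_2-\bar y_1\big)\mathbf e_1 .
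\]
This is a static gain on the display. It is stabilizing because $\det(I-KG)=1+\rho L/\sigma$ has no zero in the closed right half-plane.

By applying $u_a=u-u_h$, the autonomy can produce the total input for which
\begin{align*}
\delta_1&=\sigma\Big(-w+\sum_jf_jv_j'\Big),\\
\delta_2&=\sigma\Big(\sum_jg_jv_j+v_0'/\gamma-v_{k-2}'\Big),
\end{align*}
and the other components of $\delta$ vanish. Then $\|\delta\|\le\sigma(2\Gamma+3)\le c^2$, and
\[
\bar y_1=\sigma L(-w+\gamma\pi v_0+fv_0'),\quad
\bar y_2=\sigma L(gv_0+v_0'/\gamma).
\]
Since $\pi=fg$, the noise cancels and $u_h=\rho Lw\mathbf e_1$. Lemma~\ref{L:Task}B applies.

\emph{Unbalanced integers give case B.} Suppose that some policy has trajectories of cost below $J(0)$. We show in three steps that the integers are balanced.

\emph{Step 1: Eliminating the policy.} For a scalar signal $y$, define the row
\[
[y]=\Big(y^w,\ \sum_j\theta^jy^{v_j},\ \sum_j\theta^jy^{v_j'}\Big).
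\]
This map commutes with filtering, and $[r_j]=[r_j']=0$. Write $[h]=(h^w,\mathbf h)$. Write the matrix with rows $[\delta_1],[\delta_2]$ as $(\mathbf d,D)$, where $D$ is $2\times2$. Then $[y_1],[y_2]$ are the rows of $L\cdot(\mathbf d,Y)$, where
\[
Y=\sigma\Pi+D,\qquad
\Pi=\begin{bmatrix}\gamma\pi&F\\F&\theta^{k-2}\end{bmatrix}.
\]
The policy is LTI, so for large $\operatorname{Re}s$ the row $[h]$ is a combination of $[y_1]$ and $[y_2]$ whose coefficients are rational functions. By analytic continuation,
\begin{equation}\label{E:Det}
\det\begin{bmatrix}h^w&\mathbf h\\ \mathbf d&Y\end{bmatrix}=0\qquad\text{for }|\zeta|<1.
\end{equation}

\emph{Step 2: Bounding $h^w$.} We claim that
\begin{equation}\label{E:Second}
|h^w|\le64E^2/\sigma\qquad\text{for }|\zeta|\le1/2 .
\end{equation}
If $E\ge\sigma/32$, this follows from \eqref{E:H2}. Otherwise consider the circle $|\zeta|=1/2$, on which $|\theta|=T:=N/2$. By \eqref{E:H2}, the entries of $\mathbf d$ are bounded by $2E$, and those of $\mathbf h$ and $D$ by $4ET^{k-2}$. In particular $\|D\|\le\sigma T^{k-2}/4$. By \eqref{E:Lead},
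\[
|\det\Pi|\ge\tfrac34\gamma|\pi|T^{k-2},\qquad
\|\operatorname{adj}\Pi\|\le\tfrac32\gamma|\pi| .
\]
Thus $\|\Pi^{-1}\|\le2T^{2-k}$ and $\|Y^{-1}\|\le4T^{2-k}/\sigma$. By \eqref{E:Det}, $|h^w|=|\mathbf hY^{-1}\mathbf d|\le64E^2/\sigma$ on the circle. The maximum principle gives \eqref{E:Second}.

Schwarz's lemma now yields $|h^w-\eta|\le256E^2|\zeta|/\sigma$. By Lemma~\ref{L:Task}A and the choice of $\beta$,
\begin{equation}\label{E:Low}
|h^w|\ge\lambda E^2/2>0\qquad\text{for }|\zeta|\le1/\beta .
\end{equation}

\emph{Step 3: Factoring.} By \eqref{E:H2} and \eqref{E:Low}, each entry $p_{il}$ of $(D-\mathbf d\mathbf h/h^w)/\sigma$ is tame. Indeed, its coefficient functions are bounded by
\[
(2E+8/\lambda)/\sigma\le10/(\lambda\sigma)\le\beta .
\]
By \eqref{E:Det}, the Schur complement $Y-\mathbf d\mathbf h/h^w$ is singular, that is,
\[
(\gamma\pi+p_{11})(\theta^{k-2}+p_{22})=(F+p_{12})(F+p_{21}).
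\]
The left side vanishes at the $2k$ points given by Lemma~\ref{L:Tame}B. One factor on the right vanishes at $k$ of them, and Lemma~\ref{L:Tame}C finishes the proof.
\end{proof}

\subsection{One Input: Operators with Memory}

With one input, divisibility takes the place of the rank condition \eqref{E:Det}.

\begin{proof}[Proof of Theorem~\ref{T:One} for $\mathcal K=\mathcal D$]
Take noise states $v_0,\dots,v_{k-2}$. The display consists of the signals $r_j$ in \eqref{E:Disp} and
\begin{align*}
y_1&=w-\gamma L\pi(\theta)v_0,\\
y_2&=L\big(u-(1-\rho)w+\sigma F(\theta)v_0\big).
\end{align*}
Put $\xi=u_a-(1-\rho)w=\delta-h+\rho w$.

\emph{Balanced integers give case A.} Let the operator run an internal copy of the filter $L$ and apply
\[
h=\rho y_1+\frac{\rho\gamma}\sigma g(\theta)\bar y,\qquad
\bar y=y_2-Lh-\sigma\sum_jf_jr_j .
\]
This policy is well defined because $L$ is strictly proper. The effect of $h$ cancels in $\bar y$. So when $u_a=0$, the signals $y_1$ and $\bar y$ decay exponentially from any initial state of the loop. Then so do $h$ and all the states, and the policy is stabilizing.

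If the autonomy chooses $\xi=\sigma\sum_jf_jv_j$, then $\bar y=\sigma Lfv_0$. Hence $h=\rho w$ and $\|\delta\|=\|\xi\|\le c^2$, and Lemma~\ref{L:Task}B applies.

\emph{Unbalanced integers give case B.} Suppose that some $K\in\mathcal D$ has trajectories of cost below $(1-\epsilon)J(0)$. This time define
\[
[y]=\gamma L\pi\,y^w+\sum_j\theta^jy^{v_j},
\]
so that $[y_1]=[r_j]=0$. By \eqref{E:Youla},
\begin{equation}\label{E:Div}
[h]=H_2L\chi,\qquad \chi=[\xi]+\sigma F,
\end{equation}
where $H_2$, the entry of $H$ acting on $y_2^\circ$, is analytic in the unit disc.

On $|\zeta|\le1/\beta$ we have $1/4\le|L|\le1$. By Lemma~\ref{L:Task}A and \eqref{E:H2}, we also have $|h^w|\ge\epsilon/4$ there, and the transforms of $h$ and $\xi$ are bounded by $2/\lambda$ and $6/\lambda$ respectively. Put
\[
b=L\xi^w,\quad
p=\frac{\sum_j\theta^jh^{v_j}}{Lh^w},\quad
\hat p=\frac{\sum_j\theta^j\xi^{v_j}-bp}\sigma .
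\]
Then $|b|\le\beta$. The coefficient functions of $p$ and $\hat p$ are bounded by $32/(\lambda\epsilon)$ and $200/(\lambda^2\epsilon\sigma)$, so both are tame. Moreover,
\begin{equation}\label{E:Chi}
[h]=Lh^w(\gamma\pi+p),\quad
\chi=b(\gamma\pi+p)+\sigma(F+\hat p).
\end{equation}

We claim that $\chi$ has at least $k$ zeros in $|\theta|\le\beta^2$, counted with multiplicity. Let $b_*=\sigma/(\gamma\beta^{k+1})$. In that disc, Schwarz's lemma gives $|b-b(0)|\le2\beta^4/N\le b_*/2$. We use Lemma~\ref{L:Tame}A and Rouch\'e's theorem. If $|b(0)|\le b_*$, then on $|\theta|=\beta$,
\[
|b(\gamma\pi+p)|\le\tfrac94\sigma\beta^{k-1}<\sigma|F+\hat p|,
\]
so $\chi$ has $k$ zeros inside. Otherwise, on $|\theta|=\beta^2$,
\[
|b(\gamma\pi+p)|\ge\tfrac14\sigma\beta^{3k-1}>\sigma|F+\hat p|,
\]
so $\chi$ has $2k$ zeros inside. This proves the claim.

By \eqref{E:Div}, \eqref{E:Chi} and Lemma~\ref{L:Tame}B, these zeros are simple and lie among the zeros of $\gamma\pi+p$. By \eqref{E:Chi}, $F+\hat p$ vanishes at each of them. Lemma~\ref{L:Tame}C shows that the integers are balanced.
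\end{proof}

\subsection{One Input: Static Operators}

The remaining case relies on the nonconvexity of $\mathcal S$, as do \cite{Lofberg,Ahmadi,Barkai,Liu}. We give a separate reduction because we need a stable plant and a gap in the cost. It uses two classical facts about a real polynomial $\sum_{j=0}^dA_j\tau^j$ of degree $d$; see \cite{RS} for these and for the Hermite--Biehler theorem.

\begin{itemize}
\item[(N)] If all roots are real, then $A_j^2\ge A_{j-1}A_{j+1}$ for $0<j<d$, by Newton's inequalities.
\item[(P)] If $A_j^2\ge9|A_{j-1}A_{j+1}|>0$ for $0<j<d$, then all roots are real, simple and smaller in modulus than $3|A_{d-1}/A_d|$.
\end{itemize}
Fact (P) is Pellet's argument. For $1\le j\le d$, the term of degree $j$ dominates the sum of the others on $|\tau|=3|A_{j-1}/A_j|$. These circles separate the roots one from another, so none belongs to a conjugate pair.

\begin{proof}[Proof of Theorem~\ref{T:One} for $\mathcal K=\mathcal S$]
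Given a graph and an integer $q$, it is NP-hard to distinguish chromatic number at most $q$ from chromatic number above $100q$ \cite{Zuck}.

The gain $K$ has an entry $K_0$, an entry $K_i$ for each vertex $i\ge1$, and further entries $K_j'$ introduced below. Concatenate the triples $(K_0,\ell,K_0)$, where $\ell$ runs over $\pm K_i$ for all vertices and $K_i-K_l$ for all edges $\{i,l\}$. Append one more $K_0$, and call the resulting linear forms $\ell_0,\dots,\ell_d$. Let $n_j=10$ if $\ell_j$ is the middle of a triple, and $n_j=10q$ otherwise. Define positive weights by $\omega_0=\omega_1=1$ and $\omega_j^2=n_j\omega_{j-1}\omega_{j+1}$, and let $\Omega=(10q)^d$.

Write the even part of $(s+1)^{2d+1}$ as $\Lambda\sum_{j=0}^de_j\omega_j(s^2+\Omega)^j$, with $\Lambda>0$ so large that all $|e_j|\le10^{-3}\min(\epsilon,\rho)$. Put
\[
\psi_K=\Lambda\sum_{j=0}^d\ell_j\omega_j(s^2+\Omega)^j+\sum_{j=0}^{d-1}K_j's^{2j+1}.
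\]
Let $\mathbf v$ contain one noise state per entry of $K$. Define the display by requiring, for all $K$,
\begin{equation}\label{E:Static}
Ky_h=K_0w-\frac{\psi_K(s)}{(s+1)^{2d}}\,z+\nu K\mathbf v ,
\end{equation}
where $\nu>0$ is chosen below. Then $K$ is stabilizing if and only if $(s+1)^{2d+1}+\psi_K$ is Hurwitz. The even part of this polynomial is $\Lambda\phi(s^2+\Omega)$, where
\[
\phi(\tau)=\sum_{j=0}^d(\ell_j+e_j)\omega_j\tau^j .
\]
Its odd part is monic of degree $2d+1$, and is otherwise set freely by the $K_j'$.

\emph{A $q$-coloring gives case A.} Use the colors $1,\dots,q$. Set $K_0=\rho$, and let $K_i$ be $\rho$ times the color of $i$. Then $\rho\le|\ell_j|\le q\rho$. No entry has two neighbors that are middles of triples, so $\phi$ satisfies (P), and its roots lie in $(-\Omega,\Omega)$. The even part is therefore $e(s^2)=a\prod_{j=1}^d(s^2+\tau_j)$, with $a>0$ and distinct $\tau_j>0$. Choose the odd part to be $s\big(e(s^2)/a+e'(s^2)\big)$. The two parts have no common zero. Their ratio $s/a+\sum_js/(s^2+\tau_j)$ is positive real, so it omits $-1$ in the closed right half-plane. Hence $K$ is stabilizing.

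Using only $|\ell_j|\le q$, we can compute in polynomial time a bound $\bar K$ on the Euclidean norm $|K|$ of any such gain. We can also compute $\Psi>0$ such that the filter in \eqref{E:Static} has $H_\infty$ norm at most $\Psi|K|$ for all $K$. Neither depends on $\nu$ or $c$. Set
\[
\nu=c_0\rho/\bar K,\qquad c=\min\{c_0,\ \epsilon\lambda^2\nu/(8\Psi)\}.
\]
If the autonomy produces $\delta=0$, then $h=\rho w+\nu K\mathbf v$. The value of \eqref{E:Cost} is
\[
1-\rho+c^2+\nu^2|K|^2/\rho\le1-\rho+2c_0^2<1/\alpha .
\]

\emph{Chromatic number above $100q$ gives case B.} Suppose that some $K\in\mathcal S$ has trajectories of cost below $(1-\epsilon)J(0)$. By Lemma~\ref{L:Task}A, the middle term of \eqref{E:Static} has norm at most $\epsilon\lambda\nu|K|/8$. Since $w$ and the noise states are orthonormal, $\nu|K|\le E+\nu|K|/2$, and so $\nu|K|\le2/\lambda$. The middle term thus has norm at most $\epsilon/4$. Hence $K_0\ge\eta-\epsilon/4>\epsilon/4$ and $|e_j|\le0.004K_0$.

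By the Hermite--Biehler theorem, the even part of a Hurwitz polynomial has only imaginary zeros. So $\phi$ has only real roots. Applying (N) at the middle and at the last entry of each triple gives $|\ell|>K_0/4$ and $\ell\le11qK_0$. Thus $|K_i|\le11qK_0$ for all vertices, and adjacent vertices have gains more than $K_0/4$ apart. Then $i\mapsto\lfloor4K_i/K_0\rfloor$ is a proper coloring with at most $88q+1\le100q$ colors, a contradiction.
\end{proof}

\section{Car-following Example}\label{S:Ex}

The example of \cite{sLQR} has
\[
\dot x_1=-x_1,\quad \dot x_2=x_1-x_3,\quad \dot x_3=-x_3+u,
\]
with $Q=5I$, $M=1$ and $R=10$. The driver sees $x_2$ and $x_3$, but not the leader's speed error $x_1$. This plant has an integrator, which Theorem~\ref{T:Bound} allows. Take $X=I$. For an input weight $r$, the optimal input is $u=bx_1+g(x_2-x_3)$, where $g=\sqrt{5/r}$ and $b=g(2+g)/(2+2g)$. Its cost is
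\[
r\big(3g+\tfrac52g^2-gb-\tfrac12b^2\big).
\]
The values $r=10$ and $r=10/11$ give $J(0)\approx28.2$ and $J_f\approx14.6$. For the driver $u_h=x_2-x_3$ of \cite{sLQR}, the Riccati equation gives $J(K)\approx17.3$. This driver obtains about four fifths of the saving that full information permits. If $x_1$ is displayed as well, the stabilizing gain $u_h\approx1.38x_1+2.13(x_2-x_3)$ attains $J_f$.

For these weights $\kappa=11$. By Corollary~\ref{C:Main}, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method approximates the best team cost within the factor $10.99$ on all stable plants with the same weights.

\section{Conclusion}\label{S:Con}

For stabilizing LTI operators, with or without memory, takeover gives the best constant approximation factor for the sLQR that can be guaranteed in polynomial time, unless $\mathrm P=\mathrm{NP}$. The difficulty comes from treating the display as fixed. If $P_f$ is the Riccati solution for the weight $R_f$ and the $m$ signals $B\T P_fx$ can be displayed, then the gain $-M^{-1}$ attains $J_f$, although it need not stabilize the plant unassisted.

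Our results are worst-case statements and do not establish strong NP-hardness. Plants with polynomially bounded data, displays of fixed dimension, and time-varying or nonlinear operators remain to be studied.

\end{document}
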